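\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,a4wide,enumerate}

\newcommand{\bigo}{\ensuremath{\mathcal{O}}}
\newcommand{\dpw}{\text{d-pw}}
\newcommand{\dtw}{\text{d-tw}}
\newcommand{\rk}{\text{rk}}
\newcommand{\OPEN}{{\it open}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof~}}{\null\hfill $\Box$\par\medskip}

\begin{document}

\title{Size-Independent Approximation of the FIFO Stack-Up Problem
and of Directed Pathwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the FIFO stack-up problem, bins are taken from the fronts of $k$ sequences
and put onto their pallets, and the number of simultaneously open pallets is
to be minimized. The problem is equivalent to computing directed pathwidth.
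We give randomized polynomial-time approximation algorithms whose ratios do
not depend on the number of bins or pallets. One has ratio
$\bigo(\log^{3/2}2k)$, and another has ratio $\bigo(p\sqrt{\log 2p})$, where
$p$ is the optimum.

Both results hold for arbitrary digraphs. We approximate directed pathwidth
within $\bigo(\log^{3/2}2\alpha)$, where $\alpha$ is the independence number,
and within $\bigo(t\sqrt{\log 2t})$, where $t-1$ is the directed treewidth.
We also show that directed pathwidth is always $\bigo(t\log2\alpha)$, which is
tight up to the constant. Finally, we consider online algorithms that see a
fixed number of bins of every sequence and know the sizes of the pallets they
see. Their best competitive ratio is exactly $k$, with or without
randomization.

\bigskip
\noindent
{\bf Keywords:} approximation algorithms; online algorithms; directed
pathwidth; directed treewidth; independence number
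\end{abstract}

\section{Introduction}

A multi-line palletizer receives bins on $k$ buffer conveyors and can reach
only the first bin of each conveyor. Every bin belongs to a customer order,
and every order is collected on its own pallet. A pallet occupies a
{\em stack-up place} from the arrival of its first bin until the arrival of
its last one. The {\em FIFO stack-up problem} asks for an order of the
removals that needs as few places as possible. In such a system the numbers of
conveyors and places are fixed by the hardware, while the stream of bins may
be arbitrarily long. One would therefore like a control algorithm whose
guarantee does not deteriorate with the length of the stream.

Gurski, Rethmann, and Wanke \cite{GRW16} proved that the least number of
places is one more than the directed pathwidth of a digraph on the $m$
pallets, the {\em sequence graph}. They deduced that the problem is
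NP-complete. It is polynomial if $k$ or the number $p$ of places is fixed, but
the degree of the polynomial grows with $k$ or $p$; see also
\cite{GRW15,GRR18}. They asked whether a competitive online algorithm exists.
For single-line systems, approximation and online algorithms are given in
\cite{RW00,RW01}.

The known polynomial-time approximations of directed pathwidth on general
digraphs have ratios that grow with the number $m$ of vertices. Kintali,
Kothari, and Kumar \cite{KKK15} obtain $\bigo(\log^{3/2}m)$ by recursive
separation, and Anand \cite{Ana26} recently reached $\bigo(\log m)$ for the
closely related register sufficiency and minimum storage problems. More is
known in two special cases. On semicomplete digraphs, Pilipczuk \cite{Pil13}
gives a constant ratio, and directed pathwidth is bounded by a function of
directed treewidth \cite{FS13,GKRW21}. Kitsunai, Kobayashi, and Tamaki
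\cite{KKT15} extend parts of this theory to digraphs in which every vertex has
a bounded number of non-neighbors. That class does not contain the sequence
graphs of two conveyors. On undirected graphs of treewidth $t$, Groenland,
Joret, Nadara, and Walczak \cite{GJNW23} approximate pathwidth within
$\bigo(t\sqrt{\log t})$.

\medskip
Our starting point is that the sequence graph of $k$ conveyors has
independence number $\alpha\le k$. We prove the following results, where $t-1$
is the directed treewidth.
\begin{enumerate}[(1)]
\item Every digraph has directed pathwidth less than $72\,t\,(1+\log\alpha)$
(Theorem~\ref{th-struct}). So the number of vertices in the classical
logarithmic bound \cite{BGHK95,KKK15} can be replaced by the independence
number. The bound is tight up to the constant, already for sequence graphs.
\item Directed pathwidth can be approximated in randomized polynomial time
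within $\bigo(\log^{3/2}2\alpha)$, and hence the FIFO stack-up problem within
$\bigo(\log^{3/2}2k)$ (Theorem~\ref{th-alpha}). The degree of the polynomial
is an absolute constant, and $\alpha$ need not be known.
\item Directed pathwidth can be approximated in randomized polynomial time
within $\bigo(t\sqrt{\log 2t})$, and the FIFO stack-up problem within
$\bigo(p\sqrt{\log 2p})$ (Theorem~\ref{th-dtw}). This extends the
approximation result of \cite{GJNW23} to all digraphs.
\item With any fixed lookahead and known pallet sizes, the best competitive
ratio is exactly $k$ (Theorem~\ref{th-online}). This answers the question of
\cite{GRW16}.
\end{enumerate}
To our knowledge, (2) and (3) are the first polynomial-time approximations of
directed pathwidth on all digraphs with a ratio that depends only on $\alpha$,
or only on the width. As a by-product, the theorem of Fradkin and Seymour
\cite{FS13} that large pathwidth forces subdivisions in tournaments extends to
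digraphs of bounded independence number (Corollary~\ref{cor-fs}).

In Section~\ref{sec-sep} we show that a digraph can either be swept once with
small separators, or it contains a few well separated parts of which at least
one is simpler than the whole. We cannot efficiently tell which part this is.
In Section~\ref{sec-descent} we therefore work on all parts in parallel, and
we charge the abandoned work to the progress made on the part that finishes
first. Section~\ref{sec-bounded} derives (1)--(3) from this scheme, and
Section~\ref{sec-online} proves (4).

\section{Preliminaries}\label{sec-prel}

Logarithms are to base 2 unless a base is shown. An instance is a list
$Q=(q_1,\ldots,q_k)$ of sequences of bins. Every bin is labeled with one of
$m$ pallets, and as in \cite{GRW16} every pallet has at least two bins. A
{\em configuration} is a vector $x=(x_1,\ldots,x_k)$, where $x_i$ is the
number of bins removed from the front of $q_i$. The set $\OPEN(x)$ consists of
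the pallets that have both a removed and a remaining bin. A {\em processing}
removes all bins, one at a time.

\begin{description}
\item[Name] {\sc Minimum FIFO stack-up}
\item[Instance] A list $Q$ of sequences of labeled bins.
\item[Task] Find a processing that minimizes the largest value of
$|\OPEN(x)|$ over its configurations $x$. The minimum is denoted by $p(Q)$.
\end{description}

A {\em directed path-decomposition}, or just {\em decomposition}, of a digraph
$G=(V,E)$ is a sequence of {\em bags} $B_1,\ldots,B_r\subseteq V$ with two
properties. The bags containing any given vertex form a nonempty interval, and
for every arc $(u,v)$ there are $i\le j$ with $u\in B_i$ and $v\in B_j$. Its
{\em size} is $\max_i|B_i|$. The least size is $p(G)=\dpw(G)+1$, and we measure
approximation ratios in terms of size. We write $p(U)$ for $p(G[U])$, and
$m=|V|\ge1$. The {\em independence number} $\alpha(G)$ is the largest number
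of vertices with no arc between any two of them.

The {\em sequence graph} $G_Q$ has the pallets as vertices. It has an arc
$(u,v)$, $u\ne v$, if in some sequence a bin for $u$ precedes a bin for $v$.
Two pallets that occur in the same sequence are adjacent, so
$\alpha(G_Q)\le k$.

\begin{theorem}[{\cite[Section 3.2]{GRW16}}]\label{th-grw}
We have $p(Q)=p(G_Q)$. A decomposition of $G_Q$ of size $p$ can be turned in
polynomial time into a processing of $Q$ with at most $p$ places.
\end{theorem}

We use the following immediate facts about decompositions.
\begin{description}
\item[(D1)] Intersecting all bags with $U$ gives a decomposition of $G[U]$.
Decompositions of the strong components of $G$, concatenated in topological
order, give one of $G$. A bag contained in a neighboring bag can be dropped,
so $m$ bags always suffice.
\item[(D2)] Let $P\subseteq B_i$ consist of vertices that lie in no other bag,
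and let $(C_1,\ldots,C_s)$ be a decomposition of $G[P]$. Then $B_i$ can be
replaced by the bags $(B_i\setminus P)\cup C_1,\ldots,(B_i\setminus P)\cup C_s$.
\item[(D3)] Every vertex outside $B_i$ occurs only before or only after $B_i$,
and no arc leads from a vertex of the second kind to one of the first kind.
\end{description}

Paths are directed. A nonempty set $U\subseteq V$ is {\em strong} if $G[U]$ is
strongly connected. For $S\subseteq V$ let $\partial S$ be the set of vertices
outside $S$ that have an arc into $S$. The function $|\partial S|$ is
submodular, because $|S\cup\partial S|$ is a coverage function.

For $X\subseteq U$ we say that $U'$ is {\em guarded by $X$ in $U$} if $U'$ is a
union of strong components of $G[U\setminus X]$. If in addition $U''$ is
guarded by $X'$ in $U'$, then $U''$ is guarded by $X\cup X'$ in $U$. Moreover,
for $U_0\subseteq U$ the set $U'\cap U_0$ is guarded by $X\cap U_0$ in $U_0$.

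Let $w(G)$ be the least $w$ such that for every $Y\subseteq V$ there is a set
$X$ of at most $w$ vertices for which every strong component of $G-X$ contains
at most $|Y|/2$ vertices of $Y$. Directed treewidth $\dtw(G)$ enters our proofs
only through this number.

\begin{lemma}\label{le-w}
We have $1\le w(G)\le\min\{\dtw(G)+1,\ p(G)\}$.
\end{lemma}

\begin{proof}
The lower bound follows by taking $|Y|=1$. Suppose that for some $Y$ every set
$X$ of at most $w$ vertices leaves a strong component with more than half of
$Y$. These components form a haven of order $w+1$, and such a haven forces
$\dtw(G)\ge w$ \cite{JRST01}. Hence $w(G)\le\dtw(G)+1$. For the other bound,
take the first bag $B_i$ of an optimal decomposition such that
$B_1\cup\cdots\cup B_i$ contains at least half of $Y$. By (D3) we can choose
$X=B_i$.
\end{proof}

\section{Separating a Digraph}\label{sec-sep}

\subsection{Splitters}

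Let $K\ge1$ and $M\ge28K$ be integers. A {\em $(K,M)$-splitter} for $G$ is a
procedure that, given a set $Y$ of $M$ vertices, returns a set $S$ with
\[
|\partial S|\le K,\qquad |Y\cap S|\ge14K,\qquad
|Y\setminus(S\cup\partial S)|\ge14K .
\]
By intersecting $S$ with $U$ we get a splitter for every $G[U]$.

\begin{lemma}\label{le-exist}
Let $w=w(G)$ and $|Y|\ge10w$. There is a set $S$ with $|\partial S|\le w$ such
that $S$ and $V\setminus(S\cup\partial S)$ each contain at least $|Y|/5$
vertices of $Y$. In particular, $G$ has a $(w,70w)$-splitter.
\end{lemma}

\begin{proof}
Take $X$ as in the definition of $w(G)$ and order the strong components of
$G-X$ topologically. Let $S$ be the union of the shortest initial segment that
contains at least $|Y|/5$ vertices of $Y$. Then $\partial S\subseteq X$ and
$|Y\cap S|\le\frac7{10}|Y|$. So at least $\frac3{10}|Y|-w\ge|Y|/5$ vertices of
$Y$ lie outside $S\cup X$.
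\end{proof}

To find splitters efficiently we use the structure theorem of Arora, Rao, and
Vazirani. For unit vectors $x_i,x_j$ write $\delta(i,j)=\|x_i-x_j\|^2/4$, which
lies in $[0,1]$.

\begin{theorem}[{\cite[Theorem 1]{ARV09}}]\label{th-arv}
There are constants $\beta,b>0$ with the following property. Let
$x_1,\ldots,x_N$ be unit vectors, not necessarily distinct, such that $\delta$
satisfies the triangle inequality and $\sum_{i,j}\delta(i,j)\ge N^2/10$. Then a
randomized polynomial-time algorithm finds, with probability at least $1/2$,
index sets $I,J$ of size at least $\beta N$ with
$\delta(i,j)\ge b/\sqrt{\log N}$ for all $i\in I$ and $j\in J$.
\end{theorem}

The directed distance and the median argument in the next proof are due to
Agarwal, Charikar, Makarychev, and Makarychev \cite{ACMM05}. Applying
Theorem~\ref{th-arv} only to the set $Y$ follows \cite{FHL08}. The additional
step is to group the vectors into a number of clusters that depends only on
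$\alpha$.

\begin{lemma}\label{le-sdp}
There are constants $\mu,\nu$ and a randomized polynomial-time algorithm with
input $G,K,Y$ that has the following property. Let $w=w(G)$,
$\alpha=\alpha(G)$, and
\[
K=\Big\lceil\nu\,w\sqrt{\log(2\min\{\alpha,w\})}\,\Big\rceil .
\]
Then for every $Y$ with $|Y|=\mu K$ the algorithm returns, with probability at
least $1/2$, a valid answer of a $(K,\mu K)$-splitter.
\end{lemma}

\begin{proof}
Let $\mu=\max\{70,\lceil32/\beta\rceil\}$, $M=\mu K$, and $a=\min\{\alpha,M\}$.
The algorithm tries all values $a\le M$ and checks its answers, so we may assume
that it knows $a$. Put $\eta=\gamma/\sqrt{\log2a}$, where the constant
$\gamma\le1/30$ is so small that $b/\sqrt{\log(150a/\eta)}\ge3\eta$ for all
$a\ge1$. For large $\nu$ we have
\begin{equation}\label{eq-K}
K\ge800\,w/\eta .
\end{equation}
This is clear if $\alpha\le w$. Otherwise $a\le2\mu\nu w^2$, so
$\log2a\le(2+\log4\mu\nu)\log2w$, which again gives (\ref{eq-K}).

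{\em The relaxation.} We use a length $\ell_v\ge0$ for every $v\in V$ and a
unit vector $x_y$ for every $y\in Y\cup\{o\}$, where $o$ is a new element. Put
\[
\varphi(y)=\delta(o,y),\qquad
e(y,y')=\tfrac12\big(\delta(y,y')+\varphi(y')-\varphi(y)\big).
\]
We minimize $\sum_v\ell_v$ under three kinds of constraints. The function
$\delta$ satisfies the triangle inequality. We have
$\sum_{y,y'\in Y}\delta(y,y')\ge M^2/4$. For $y,y'\in Y$, the lengths of the
vertices on every path from $y$ to $y'$, ends included, sum to at least
$e(y,y')$. The path constraints can be written with polynomially many distance
variables, so this is a semidefinite program of polynomial size.

Take $S$ from Lemma~\ref{le-exist}. Let $x_y=-x_o$ for $y\in S$ and $x_y=x_o$
otherwise, and let $\ell$ be the indicator of $\partial S$. Then $e(y,y')$ is 1
if $y\notin S$ and $y'\in S$, and 0 otherwise. This solution is feasible and
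has value at most $w$. Hence we can compute a feasible solution of value at most
$2w$.

{\em Clustering.} Discard all $y\in Y$ with $\ell_y>\eta/8$. These are at most
$16w/\eta\le M/50$ vertices. If two remaining vertices are joined by an arc
$(y,y')$, then $e(y,y')\le\eta/4$, and so
\[
\delta(y,y')\le\eta/2+|\varphi(y)-\varphi(y')| .
\]
Choose a maximal set $C$ of remaining vertices with pairwise distances
$\delta>\eta$. The vertices of $C$ whose $\varphi$-values lie in an interval of
length $\eta/2$ are independent in $G$. Thus $|C|\le3a/\eta$.

Assign every remaining vertex to a center in $C$ at distance at most $\eta$.
Divide the vertices of each center into groups of exactly
$g=\lceil M/(50|C|)\rceil$ vertices, and discard the at most
$|C|(g-1)\le M/50$ vertices left over. We get $N\le50|C|\le150a/\eta$ groups,
which contain at least $\frac{24}{25}M$ vertices. Give every group the vector
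of its center. The average distance over all ordered pairs of groups is at least
$\frac14-\frac2{25}-2\eta\ge\frac1{10}$.

{\em Rounding.} Apply Theorem~\ref{th-arv} to the groups, and let $A$ and $B$ be
the unions of the groups in $I$ and in $J$. Then $|A|,|B|\ge\frac{24}{25}\beta M$,
and $\delta(y,y')\ge3\eta-2\eta=\eta$ for $y\in A$ and $y'\in B$. By symmetry
assume that the median of $\varphi$ on $A$ is at most its median on $B$. Let
$A'$ be the part of $A$ at or below its median, and $B'$ the part of $B$ at or
above its median. Then $|A'|,|B'|\ge15K$, and $e(y,y')\ge\eta/2$ for $y\in A'$
and $y'\in B'$.

So there are at most $4w/\eta\le K$ disjoint paths from $A'$ to $B'$. By
Menger's theorem we find a set $X$ of at most $K$ vertices that meets all paths
from $A'$ to $B'$. Return the set $S$ of vertices that reach $B'$ in $G-X$. It
satisfies $\partial S\subseteq X$ and $B'\setminus X\subseteq S$, and
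$A'\setminus X$ is disjoint from $S\cup\partial S$.
\end{proof}

\subsection{Sweeps}

Let $Z\subseteq U\subseteq V$. A {\em $W$-sweep of $(U,Z)$} is a decomposition of
$G[U]$ in which every bag has at most $W$ vertices that lie in $Z$ or in a
second bag. The other vertices of a bag may be numerous. By (D1) and (D2), a
$W$-sweep of $(U,Z)$ and a decomposition of $G[U\setminus Z]$ of size $s$ yield a
decomposition of $G[U]$ of size at most $W+s$.

In the next three lemmas a $(K,M)$-splitter is given, and a call to it counts as
one unit of time. The first lemma is the key to all our offline results. The
uncrossing at the end of its proof is that of Bienstock and Seymour
\cite{BS91}; see \cite{Bar06} for digraphs.

\begin{lemma}\label{le-pair}
Given $Z\subseteq U$, we can find in polynomial time one of the following.
\begin{enumerate}[(a)]
\item A $(2K+M)$-sweep of $(U,Z)$.
\item A set $X$ with $|X|\le2K$ and disjoint sets $U_1,U_2$, both guarded by $X$
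in $U$ and both containing at least $13K$ vertices of $Z$, such that
$G[U\setminus X]$ has no path between $U_1$ and $U_2$ in either direction.
\end{enumerate}
\end{lemma}

\begin{proof}
All boundaries are taken in $G[U]$. Call $S$ {\em thin} if $|\partial S|\le K$.
For thin sets $S,S'$ let $S\ominus S'=S\setminus(S'\cup\partial S')$. After
deleting $X=\partial S\cup\partial S'$, no arc enters $S$ or $S'$. Hence
$S\ominus S'$ and $S'\ominus S$ are guarded by $X$, and no path avoiding $X$ leads
from one to the other. If both contain at least $13K$ vertices of $Z$, we
return (b). We test this for every pair of thin sets that we meet, and we assume
that the test never succeeds. Then for all these pairs
\begin{equation}\label{eq-order}
|Z\cap(S'\setminus S)|\ge14K\quad\Longrightarrow\quad|Z\cap S|<|Z\cap S'| .
\end{equation}
Indeed, the premise gives $|Z\cap(S'\ominus S)|\ge13K$. So
$|Z\cap(S\ominus S')|<13K$, and thus $|Z\cap(S\setminus S')|<14K$.

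We maintain a sequence $\emptyset=S_0,S_1,\ldots,S_r=U$ of thin sets, starting
with $r=1$. Suppose some difference $S_i\setminus S_{i-1}$ contains a set $Y$ of
$M$ vertices of $Z$. Let $S$ be the answer of the splitter for $Y$. Both
$S\setminus S_{i-1}$ and $S_i\setminus S$ contain at least $14K$ vertices of $Z$.
By (\ref{eq-order}),
\[
|Z\cap S_{i-1}|<|Z\cap S|<|Z\cap S_i| .
\]
We insert $S$ between $S_{i-1}$ and $S_i$. The numbers $|Z\cap S_i|$ stay
strictly increasing, so there are at most $|Z|$ insertions. Afterwards every
difference $S_i\setminus S_{i-1}$ has fewer than $M$ vertices of $Z$.

Next we make the sequence nested. Suppose $S_{i-1}\not\subseteq S_i$, which
implies $1<i<r$. If $|\partial(S_{i-1}\cap S_i)|\le|\partial S_{i-1}|$, we replace
$S_{i-1}$ by $S_{i-1}\cap S_i$. Otherwise submodularity gives
$|\partial(S_{i-1}\cup S_i)|<|\partial S_i|$, and we replace $S_i$ by
$S_{i-1}\cup S_i$. In both cases all sets stay thin and no difference
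$S_j\setminus S_{j-1}$ grows. The pair $(\sum_j|\partial S_j|,\sum_j|S_j|)$
decreases lexicographically, so polynomially many replacements suffice.

Now let $B_i=(S_i\cup\partial S_i)\setminus S_{i-1}$ for $1\le i\le r$. Since
$S_i$ and $S_i\cup\partial S_i$ grow with $i$, every vertex lies in an interval
of bags. If $(u,v)$ is an arc and $v\in S_i\setminus S_{i-1}$, then $v\in B_i$
and $u\in B_j$ for some $j\le i$. So this is a decomposition. A vertex of $B_i$
that lies in $Z$ or in a second bag belongs to
$\partial S_{i-1}\cup\partial S_i\cup(Z\cap(S_i\setminus S_{i-1}))$. This
gives (a).
\end{proof}

The next two lemmas are needed only for the ratio in terms of directed
treewidth. The first one updates a separator in the manner of \cite{JRST01}.

\begin{lemma}\label{le-three}
Given $Z\subseteq U$, we can find in polynomial time either a $7M$-sweep of
$(U,Z)$ or three disjoint strong sets, each containing more than $4M$ vertices of
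$Z$ and each guarded in $U$ by a set of at most $2M$ vertices.
\end{lemma}

\begin{proof}
Call a strong component {\em big} if it has more than $4M$ vertices of $Z$. We
first find a set $X$ with $|X|\le M$ such that the number of big components of
$G[U\setminus X]$ is not one. Start with $X=\emptyset$, and suppose that $C$ is
the only big component.

If $|X|<M$, add a vertex of $C$ to $X$. If $|X|=M$, let $S$ be the answer of the
splitter for $X$ in $G[U]$. We are done unless $G[U\setminus\partial S]$ has
exactly one big component $C^*$. This component lies inside $S$ or is disjoint
from $S\cup\partial S$, so it misses at least $14K$ vertices of $X$. We replace
$X$ by $X'=\partial S\cup(X\cap C^*)$, which has fewer than $M$ vertices. Every
big component of $G[U\setminus X']$ lies in $C^*$, hence avoids $X$, and hence
lies in $C$. So $C$ never grows, and it shrinks in at least every second round.

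If $G[U\setminus X]$ has three big components, we return them. If it has exactly
two, $C_1$ and $C_2$, we run the same procedure on both and obtain $X_1$ and
$X_2$. If some $G[C_i\setminus X_i]$ has two big components, we return these and
$C_{3-i}$. In all other cases we have a set $X^*$ of at most $3M$ vertices such
that $G[U\setminus X^*]$ has no big component. Listing the strong components
topologically and adding $X^*$ to each of them gives a $7M$-sweep.
\end{proof}

\begin{lemma}\label{le-avoid}
Let $H$ be a strong set, let $s,t\in H$ be distinct, and let
$Z\subseteq U\subseteq H$. We can find in polynomial time one of the following.
\begin{enumerate}[(a)]
\item A $(6K+M)$-sweep of $(U,Z)$.
\item A set $U'$ that contains at least $13K$ vertices of $Z$, is guarded in $U$
by a set of at most $6K$ vertices, and is disjoint from some $s$--$t$ path in
$G[H]$.
\end{enumerate}
\end{lemma}

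\begin{proof}
We work in $G[H]$. A {\em cut} is a partition $(L,X,R)$ of $H$ such that
$s\notin R$, $t\notin L$, no arc leads from $L$ to $R$, and $X$ is an
inclusion-minimal set meeting all $s$--$t$ paths. By minimality, every $x\in X$
lies on an $s$--$t$ path that meets $X$ only in $x$. This path stays in $L$
before $x$ and in $R$ after $x$.

We maintain cuts $(L_i,X_i,R_i)$, $0\le i\le r$, with $|X_i|\le2K$ and
$L_{i-1}\cup X_{i-1}\subseteq L_i$. The first cut is
$(\emptyset,\{s\},H\setminus\{s\})$, the last is
$(H\setminus\{t\},\{t\},\emptyset)$, and initially there are no others. Let
$D_i=R_{i-1}\cap L_i$. Then $X_0,D_1,X_1,\ldots,D_r,X_r$ partition $H$, and $D_i$
is guarded by $X_{i-1}\cup X_i$ in $H$. Every arc that leads to a later part of
this partition has both ends in one set $B_i=X_{i-1}\cup D_i\cup X_i$. Therefore
$(B_r,\ldots,B_1)$ is a decomposition of $G[H]$.

Apply Lemma~\ref{le-pair} to every pair $(D_i,Z\cap D_i)$. If all answers are
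sweeps, then (D2) combines them into a $(6K+M)$-sweep of $(H,Z)$, and we
restrict it to $U$. Otherwise we get $U_1,U_2,X\subseteq D_i$ for some $i$. If an
$s$--$t$ path avoids $U_j$ for some $j\in\{1,2\}$, we return $U'=U_j\cap U$. It
is guarded in $U$ by $(X\cup X_{i-1}\cup X_i)\cap U$.

So suppose that every $s$--$t$ path meets both $U_1$ and $U_2$. We find a new
cut. A {\em crossing} is a path from $X_{i-1}$ to $X_i$ whose inner vertices lie
in $D_i$. Every $s$--$t$ path contains a crossing: take its first vertex outside
$L_i$ and the last earlier vertex outside $R_{i-1}$. Conversely, every crossing
extends to an $s$--$t$ path using only vertices of $L_{i-1}\cup R_i$. Hence the
interior of every crossing meets $U_1$ and $U_2$, and so it meets $X$. It follows
that $X$ meets all $s$--$t$ paths. Let $X'\subseteq X$ be minimal with this
property.

Let $L'$ consist of $L_{i-1}\cup X_{i-1}$ and all vertices reachable from
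$X_{i-1}$ by a path that continues inside $D_i\setminus X'$. Let
$R'=H\setminus(L'\cup X')$. An arc from $L'$ to $R'$ would have to end in $X_i$
and complete a crossing that avoids $X'$. This crossing would extend to an
$s$--$t$ path avoiding $X'$, which is impossible. So $(L',X',R')$ is a cut. We
insert it between the cuts $i-1$ and $i$ and repeat. The sets $X_j$ are disjoint
and nonempty, so there are at most $|H|$ rounds.
\end{proof}

\section{The Descent Algorithm}\label{sec-descent}

Each of the three lemmas returns a sweep or a few guarded sets with many vertices
of $Z$. We now turn any procedure of this kind into an algorithm.

A {\em $W$-scheme} for $G$ consists of {\em tasks}, a rank function, and a
polynomial-time procedure {\sc Step}. A task $\tau$ has a description of
polynomial size, a nonempty vertex set $U(\tau)$, and an integer rank
$\rk(\tau)\ge1$. The rank is used only in the analysis and need not be
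computable efficiently. For $Z\subseteq U(\tau)$, the call {\sc Step}$(\tau,Z)$
returns either a $W$-sweep of $(U(\tau),Z)$ or between one and three
{\em offers} $(\tau',X)$. The offers satisfy the following conditions.
\begin{description}
\item[(O1)] For every offer, $U(\tau')$ is guarded by $X$ in $U(\tau)$, and
$|Z\cap U(\tau')|>2|X|$.
\item[(O2)] At least one offer has $\rk(\tau')<\rk(\tau)$.
\end{description}

\begin{theorem}\label{th-descent}
Given a $W$-scheme, a task $\tau$, and an integer $h\ge\rk(\tau)$, a decomposition
of $G[U(\tau)]$ of size at most $hW$ can be computed with at most $8^hm$ calls to
{\sc Step} and polynomial additional time per call.
\end{theorem}

\begin{proof}
A {\em $j$-state} on a set $U$ consists of a {\em level function}
$\lambda:U\to\{1,\ldots,j\}$ and, for every $0\le i<j$, a decomposition of size
at most $iW$ of the subdigraph induced by $U_{\le i}=\{v:\lambda(v)\le i\}$. Its
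{\em weight} is $\sum_{v\in U}2^{\lambda(v)}$. We run Algorithm {\sc Descend} of
Figure~\ref{fig-descend} on $\tau$ with $j=h$ and the state in which all vertices
have level $h$.

\begin{figure}[ht]
\hrule
{\strut\footnotesize\bf Algorithm {\sc Descend}$(\tau,j,\text{a $j$-state on }U=U(\tau))$}
\hrule
\medskip
repeat the following steps:
\begin{enumerate}
\item Let $Z=\lambda^{-1}(j)$ and call {\sc Step}$(\tau,Z)$.
\item If the answer is a sweep, combine it with the decomposition of
$G[U_{\le j-1}]$. Return the resulting decomposition of $G[U]$, of size at most
$jW$, together with the current state.
\item If $j=1$, idle forever.
\item For every offer $(\tau',X)$ form a $(j-1)$-state on $U'=U(\tau')$: use the
levels $\min\{\lambda,j-1\}$ and restrict the decompositions to $U'$. Run
{\sc Descend} for all offers in parallel, on separate copies, until one of the
runs returns. Abandon the others.
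\item For the offer whose run returned, adopt the returned levels on $U'$, give
level $j$ to all vertices of $X$, and update the decompositions.
\end{enumerate}
\hrule
\caption{Turning a scheme into a decomposition.}
\label{fig-descend}
\end{figure}

{\em The update.} Let $i<j$ and consider the new set $U_{\le i}$ in Step 5. It
avoids $X$. By (O1), each of its strong components lies inside $U'$ or is
disjoint from $U'$. A component of the first kind is covered by a returned
decomposition of size at most $iW$. For $i=j-1$ this is the decomposition of
$G[U']$ itself. A component of the second kind is contained in the old set
$U_{\le i}$. By (D1) we obtain a new $j$-state.

{\em The weight.} We claim that a run that returns does not increase the weight.
Consider one completed round, and let the successful inner run decrease its
weight by $\Delta'$. By induction on $j$ we have $\Delta'\ge0$. Forming the inner
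state saves $2^{j-1}|Z\cap U'|$, and raising $X$ costs at most $2^j|X|$. So by
(O1) the round decreases the weight by at least $\Delta'+1$.

{\em Termination.} A run with $\rk(\tau)\le j$ returns. For $j=1$ there can be no
offers, by (O2). For $j>1$, in every round some offer has rank at most $j-1$. By
induction its run would return, so some run returns. Since the weight decreases,
there are finitely many rounds.

{\em The cost.} A {\em tick} is a call to {\sc Step}, at any depth of the
recursion, or one unit of idling. Parallel runs take turns of one tick each. We
show that a run with parameter $j$ that returns and decreases the weight by
$\Delta$ takes at most $4^j(\Delta+1)$ ticks. In a completed round no abandoned
run takes more ticks than the successful one. By induction the round takes at
most
\[
1+3\cdot4^{j-1}(\Delta'+1)\le4^j(\Delta'+1)
\]
ticks, while it decreases the weight by at least $\Delta'+1$. The last round
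takes one tick. Summing over the rounds proves the claim. The initial weight is
at most $2^hm$ and the final weight is positive, so there are at most $8^hm$
ticks in total.
\end{proof}

\begin{corollary}\label{cor-run}
Suppose that from $G$ and any $(K,M)$-splitter we can form a $7M$-scheme with a
task $\tau$ such that $U(\tau)=V$ and $\rk(\tau)\le3+3\log m$. Then a randomized
polynomial-time algorithm computes a decomposition of $G$ that, with probability
at least $1-2^{-m}$, has size
\[
\bigo\Big(\rk(\tau)\cdot w(G)\sqrt{\log(2\min\{\alpha(G),w(G)\})}\Big).
\]
\end{corollary}

\begin{proof}
For all $K\le m$ and $h\le3+3\log m$, run {\sc Descend} for at most $8^hm$ ticks,
with $M=\mu K$. As the splitter use the algorithm of Lemma~\ref{le-sdp}, repeated
polynomially often, and abort the run if it finds no valid answer. Output the
smallest decomposition obtained. This takes polynomial time. For $K=m$ the
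splitter is never called, so there always is an output. Now take $h=\rk(\tau)$,
and let $K$ be the value in Lemma~\ref{le-sdp}, or $m$ if that is smaller. With
the stated probability this run is not aborted, and then
Theorem~\ref{th-descent} gives size at most $7\mu Kh$.
\end{proof}

\section{Bounded FIFO Stack-Up Systems}\label{sec-bounded}

\subsection{Few sequences}

\begin{lemma}\label{le-scheme1}
Every $(K,M)$-splitter yields a $(2K+M)$-scheme whose tasks are the nonempty sets
$U\subseteq V$, with $\rk(U)=1+\lfloor\log\alpha(G[U])\rfloor$.
\end{lemma}

\begin{proof}
The procedure {\sc Step} is that of Lemma~\ref{le-pair}. In case (b) it offers
$(U_1,X)$ and $(U_2,X)$. Condition (O1) holds since $13K>4K$. There is no arc
between $U_1$ and $U_2$, so $\alpha(G[U_1])+\alpha(G[U_2])\le\alpha(G[U])$. One
of the two summands is at most $\alpha(G[U])/2$, which gives (O2).
\end{proof}

\begin{theorem}\label{th-struct}
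Every digraph $G$ satisfies
\[
\dpw(G)+1\le72\,(\dtw(G)+1)\,(1+\lfloor\log\alpha(G)\rfloor).
\]
In particular, $p(Q)\le72\,(\dtw(G_Q)+1)(1+\log k)$ for every list $Q$ of $k$
sequences.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{le-scheme1} and Theorem~\ref{th-descent} with the
$(w,70w)$-splitter of Lemma~\ref{le-exist}. Then use Lemma~\ref{le-w} and
Theorem~\ref{th-grw}.
\end{proof}

\begin{theorem}\label{th-alpha}
A randomized polynomial-time algorithm computes for every digraph $G$ a
decomposition that, with probability at least $1-2^{-m}$, has size
\[
\bigo\big(w(G)\log^{3/2}2\alpha(G)\big)\subseteq
\bigo\big(p(G)\log^{3/2}2\alpha(G)\big).
\]
Hence {\sc Minimum FIFO stack-up} has a randomized polynomial-time
$\bigo(\log^{3/2}2k)$-approximation.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{le-scheme1} with Corollary~\ref{cor-run} and
Lemma~\ref{le-w}. The last statement follows from Theorem~\ref{th-grw} and
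$\alpha(G_Q)\le k$.
\end{proof}

Fradkin and Seymour \cite{FS13} showed that semicomplete digraphs of large
directed pathwidth contain a subdivision of any fixed digraph. This was extended
in \cite{KKT15} to digraphs with boundedly many non-neighbors per vertex. A
bound on the independence number is enough. The routing of the paths below
follows \cite{FS13}.

\begin{corollary}\label{cor-fs}
For all $\alpha$ and $r$, the digraphs of independence number at most $\alpha$
that contain no subdivision of the complete digraph on $r$ vertices have bounded
directed pathwidth.
\end{corollary}

\begin{proof}
Let $G$ be such a digraph and $K=r^2$. By Ramsey's theorem there is an $M$,
depending only on $\alpha$ and $r$, such that any $M$ vertices of $G$ contain a
transitive tournament on $30K+r$ vertices as a subdigraph. Divide it, in its
order, into $T_1,T_2,T_3$ with $|T_1|=|T_3|=15K$ and $|T_2|=r$.

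Suppose there are $K$ disjoint paths from $T_3$ to $T_1$. At least $r(r-1)$ of
them avoid $T_2$. Every vertex of $T_2$ has an arc to the start of each such path
and an arc from its end. This gives the excluded subdivision with branch vertices
$T_2$. So some set $X$ of fewer than $K$ vertices meets all paths from $T_3$ to
$T_1$. The vertices that reach $T_1$ in $G-X$ form a valid answer of a
$(K,M)$-splitter. Lemma~\ref{le-scheme1} and Theorem~\ref{th-descent} give
$p(G)\le(2K+M)(1+\log\alpha)$.
\end{proof}

\subsection{Few stack-up places}

We need a reason for directed pathwidth to grow. The following is the directed
form of the standard three-branch argument, as used in \cite[Lemma 2.1]{GJNW23}.

\begin{lemma}\label{le-lower}
Let $A_1,A_2,A_3\subseteq H$ be disjoint sets with $p(A_i)\ge r\ge1$. Suppose that
any two of them lie in one strong component of the digraph obtained from $G[H]$
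by deleting the third. Then $p(H)\ge r+1$.
\end{lemma}

\begin{proof}
Suppose $G[H]$ has a decomposition of size at most $r$. By (D1), for every $i$ some
bag has $r$ vertices of $A_i$, and so it is contained in $A_i$. We may assume
that these three bags occur in the order $1,2,3$. There is a path from the third
bag to the first that avoids $A_2$, and hence the second bag. This
contradicts (D3).
\end{proof}

\begin{example}\label{ex-tight}
Theorem~\ref{th-struct} is tight up to the constant. Let $T$ be the complete
ternary tree of height $h\ge1$, with arcs in both directions. By
Lemma~\ref{le-lower}, $p(T)\ge h+1$. Give every node $r$ pallets of its own. For
every edge of the tree form a sequence that lists the $2r$ pallets of its ends
twice. Then $k<3^{h+1}$, and $G_Q$ is a symmetric digraph of treewidth at most
$2r-1$, so $\dtw(G_Q)\le2r-1$ \cite{JRST01}. In every decomposition of $G_Q$, the
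$2r$ pallets of an edge lie in a common bag, since their intervals meet pairwise.
Recording for each bag the nodes all of whose pallets it contains gives a
decomposition of $T$. Hence $p(Q)\ge r(h+1)=\Omega(r\log k)$.
\end{example}

\begin{theorem}\label{th-dtw}
A randomized polynomial-time algorithm computes for every digraph $G$ a
decomposition that, with probability at least $1-2^{-m}$, has size
$\bigo(p(G)\cdot w\sqrt{\log2w})$, where $w=w(G)\le\dtw(G)+1$. Hence a list $Q$
with $p=p(Q)$ can be processed with $\bigo(p^2\sqrt{\log2p})$ places in randomized
polynomial time.
\end{theorem}

\begin{proof}
We form a $7M$-scheme from a $(K,M)$-splitter. For a strong set $A$ let
\[
\rho(A)=\min\{p(A),\ 1+\lfloor\log_3|A|\rfloor\}\ge1 .
\]
There are three types of tasks, each with vertex set $U$. In types 1 and 2, $H$
is a strong set containing $U$ and two distinct vertices $s,t$, and paths are
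taken in $G[H]$. A maximum over no sets is 0.
\begin{description}
\item[Type 0.] The task $(U)$ has rank $3\rho_0$, where $\rho_0$ is the maximum of
$\rho(A)$ over all strong $A\subseteq U$.
\item[Type 1.] The task $(U,H,s,t)_1$ has rank $3\rho_1+1$, where $\rho_1$ is the
maximum of $\rho(A)$ over all strong $A\subseteq U$ that are disjoint from some
$t$--$s$ path.
\item[Type 2.] The task $(U,H,s,t)_2$ has rank $3\rho_2+2$, where $\rho_2$ is the
maximum of $\rho(A)$ over all strong $A\subseteq U$ that are disjoint from some
$s$--$t$ path and from some $t$--$s$ path.
\end{description}

For a task of type 2, {\sc Step} applies Lemma~\ref{le-avoid}. In case (b) it
offers $(U',H,s,t)_1$. As $U'$ avoids an $s$--$t$ path, the value $\rho_1$ of the
offer is at most the value $\rho_2$ of the task. For a task of type 1, {\sc Step}
applies Lemma~\ref{le-avoid} with $s$ and $t$ exchanged. In case (b) it offers
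$(U')$, whose value $\rho_0$ is at most the value $\rho_1$ of the task. In both
cases the rank decreases, and (O1) holds since $13K>2\cdot6K$.

For a task $(U)$ of type 0, {\sc Step} applies Lemma~\ref{le-three} to
$(H,Z\cap H)$ for every strong component $H$ of $G[U]$. If all answers are sweeps,
it concatenates them in topological order. Otherwise it gets disjoint strong sets
$C_1,C_2,C_3$ in one component $H$. It picks $u_i\in C_i$ and offers the three
tasks
\[
(C_i,H,u_{i+1},u_{i+2})_2,\qquad\text{indices modulo 3},
\]
with their guards. Condition (O1) holds by Lemma~\ref{le-three}.

To prove (O2), let $r\ge1$ be the value $\rho_0$ of $(U)$, and suppose that all
three offers have $\rho_2\ge r$. Then there are strong sets $A_i\subseteq C_i$ with
$\rho(A_i)\ge r$ such that $u_{i+1}$ and $u_{i+2}$ reach each other in
$G[H\setminus A_i]$. The sets $C_{i+1}$ and $C_{i+2}$ are strong and disjoint from
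$A_i$. So $A_{i+1}$ and $A_{i+2}$ lie in one strong component of
$G[H\setminus A_i]$. Lemma~\ref{le-lower} gives $p(H)\ge r+1$. Also
$|H|\ge3\cdot3^{r-1}$. Hence $\rho(H)\ge r+1$, contrary to the definition of $r$.
So some offer has rank at most $3(r-1)+2<3r$.

The task $(V)$ has rank at most $3\min\{p(G),1+\log_3m\}$, and
Corollary~\ref{cor-run} gives the first statement. The second follows from
$w(G_Q)\le p(G_Q)$ and Theorem~\ref{th-grw}.
\end{proof}

\section{Online Processing}\label{sec-online}

An online algorithm with {\em lookahead} $c\ge1$ sees the first $c$ remaining bins
of every sequence and remembers what it has seen. With each bin it learns the
pallet and the total number of bins of that pallet. It is {\em $d$-competitive}
if on every list $Q$ of $k$ sequences it uses at most $d\cdot p(Q)$ places, in
expectation if it is randomized.

\begin{theorem}\label{th-online}
There is a deterministic polynomial-time $k$-competitive algorithm with
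lookahead 1. For all $k$, $c$, and $d<k$, no deterministic or randomized algorithm
with lookahead $c$ is $d$-competitive. The lower bound holds even if every pallet
has exactly two bins and an additive constant is allowed.
\end{theorem}

\begin{proof}
{\em Upper bound.} Compare configurations componentwise, let $e_i$ be the $i$-th
unit vector, and define
\[
g_i(x)=\min\{|\OPEN(y)|:\ y\le x,\ y_i=x_i\}.
\]
In configuration $x$ the algorithm removes a bin from a nonempty sequence $q_i$
for which $g_i(x+e_i)$ is smallest.

This value depends only on known data and is a minimum vertex cut. Take a vertex
for each of the first $x_j$ bins of every $q_j$ and for the front bin of $q_i$,
which is the source. Add a vertex for each of their pallets, and a sink. Join
every bin to its pallet in both directions, and add an arc from every bin to its
predecessor in the sequence. Add an arc to the sink from every pallet that has
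further bins. Every set $\OPEN(y)$ in the definition of $g_i(x+e_i)$ separates the
source from the sink. Conversely, for any set of pallets that does so, the bins
still reachable from the source form such a configuration $y$, and the set
contains $\OPEN(y)$.

Let $p=p(Q)$. We show that $g_j(x)\le p$ for all $j$ at all times. This is true at
the start. A removal from $q_i$ does not increase $g_j$ for $j\ne i$. Let $y$ be
the first configuration of an optimal processing with $y\not\le x$. For some $j$ we
have $y\le x+e_j$ and $y_j=x_j+1$. So $g_j(x+e_j)\le p$, and the chosen index $i$
also satisfies $g_i(x+e_i)\le p$.

Now let $y^1,\ldots,y^k$ attain $g_1(x),\ldots,g_k(x)$. A pallet that is open in $x$
has a removed bin in some $q_j$. This bin is also removed in $y^j$, and the
remaining bins of the pallet also remain in $y^j$. Therefore
$\OPEN(x)\subseteq\bigcup_j\OPEN(y^j)$, and $|\OPEN(x)|\le kp$.

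{\em Lower bound.} Fix $p>c$ and a number $T$ of phases. Choose {\em keys}
$j_1,\ldots,j_T\in\{1,\ldots,k\}$ independently and uniformly. Sequence $q_i$
consists of $T$ blocks. Its $r$-th block starts with one bin for each of $p$ new
pallets $(r,i,1),\ldots,(r,i,p)$. If $i\ne j_r$, the block ends there. If $i=j_r$,
it continues with the second bins of all $kp$ pallets of phase $r$ in
lexicographic order, except that those of $(r,i,1),\ldots,(r,i,p)$ come first.

Then $p(Q)\le p$. In phase $r$ we first open and close the $p$ pallets of
$q_{j_r}$. Every other pallet of the phase can then be closed directly after it is
opened.

Fix a deterministic algorithm. It {\em probes} $(r,i)$ when it removes bin number
$p-c+1$ of the $r$-th block of $q_i$. Only then does it see past the first $p$ bins
of that block. So its run is determined by the answers to its probes, where the
answer to $(r,i)$ says whether $i=j_r$. Let $\sigma_r$ be the position of $(r,j_r)$
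among the $k$ probes of phase $r$. From $(\sigma_1,\ldots,\sigma_T)$ we can
reconstruct the run and hence the keys. So the map from keys to positions is a
bijection of $\{1,\ldots,k\}^T$, and the positions are independent and uniform.

Suppose $\sigma_r=k$. Just before $(r,j_r)$ is probed, at least $p-c$ first bins of
phase $r$ have been removed from every sequence, but no second bin of this phase.
Thus at least $k(p-c)$ pallets are open. The expected number of places is therefore
at least
\[
\big(1-(1-1/k)^T\big)\,k\,(p-c).
\]
By averaging over the random bits, every randomized algorithm has a choice of keys
on which this bound holds. Letting $T$ and $p$ grow proves the theorem.
\end{proof}

\section{Conclusions and Outlook}

The number of places that an efficient controller needs can be bounded in terms of
the optimum and the number of conveyors, however long the stream of bins is. The
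loss is polylogarithmic in $k$ if the stream is known in advance, and it is exactly
a factor $k$ if it is not. The offline results are instances of general
approximation algorithms for directed pathwidth, whose ratios depend only on the
independence number or only on the directed treewidth.

Several questions remain. By Example~\ref{ex-tight}, an analysis that compares with
directed treewidth cannot give a ratio below $\Omega(\log k)$. We do not know whether
the additional factor $\sqrt{\log k}$ can be removed, nor whether directed pathwidth
has a polynomial-time approximation with a ratio polylogarithmic in the optimum. The
constants and running times of our offline algorithms are large, and it would be of
interest to see whether a simplified descent is useful on real palletizing data.

\begin{thebibliography}{99}

\bibitem{ACMM05}
A.~Agarwal, M.~Charikar, K.~Makarychev, and Y.~Makarychev.
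\newblock $O(\sqrt{\log n})$ approximation algorithms for min UnCut, min 2CNF
deletion, and directed cut problems.
\newblock In {\em Proceedings of STOC}, pages 573--581, 2005.

\bibitem{Ana26}
A.~Anand.
\newblock Greedy region growing: Improved approximations for cutwidth, pathwidth,
flow-expander decomposition, and more.
\newblock arXiv:2610.17237, 2026.

\bibitem{ARV09}
S.~Arora, S.~Rao, and U.~Vazirani.
\newblock Expander flows, geometric embeddings and graph partitioning.
\newblock {\em Journal of the ACM}, 56(2), 2009.

\bibitem{Bar06}
J.~Bar\'at.
\newblock Directed path-width and monotonicity in digraph searching.
\newblock {\em Graphs and Combinatorics}, 22:161--172, 2006.

\bibitem{BS91}
D.~Bienstock and P.D. Seymour.
\newblock Monotonicity in graph searching.
\newblock {\em Journal of Algorithms}, 12:239--245, 1991.

\bibitem{BGHK95}
H.L. Bodlaender, J.R. Gilbert, H.~Hafsteinsson, and T.~Kloks.
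\newblock Approximating treewidth, pathwidth, frontsize, and shortest elimination
tree.
\newblock {\em Journal of Algorithms}, 18:238--255, 1995.

\bibitem{FHL08}
U.~Feige, M.~Hajiaghayi, and J.R. Lee.
\newblock Improved approximation algorithms for minimum weight vertex separators.
\newblock {\em SIAM Journal on Computing}, 38:629--657, 2008.

\bibitem{FS13}
A.~Fradkin and P.D. Seymour.
\newblock Tournament pathwidth and topological containment.
\newblock {\em Journal of Combinatorial Theory, Series B}, 103:374--384, 2013.

\bibitem{GJNW23}
C.~Groenland, G.~Joret, W.~Nadara, and B.~Walczak.
\newblock Approximating pathwidth for graphs of small treewidth.
\newblock {\em ACM Transactions on Algorithms}, 19(2), 2023. arXiv:2008.00779.

\bibitem{GKRW21}
F.~Gurski, D.~Komander, C.~Rehs, and S.~Wiederrecht.
\newblock Directed width parameters on semicomplete digraphs.
\newblock In {\em Proceedings of COCOA}, 2021.

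\bibitem{GRR18}
F.~Gurski, C.~Rehs, and J.~Rethmann.
\newblock Characterizations and directed path-width of sequence digraphs.
\newblock arXiv:1811.02259, 2018.

\bibitem{GRW16}
F.~Gurski, J.~Rethmann, and E.~Wanke.
\newblock Complexity of the FIFO stack-up problem.
\newblock arXiv:1307.1915.

\bibitem{GRW15}
F.~Gurski, J.~Rethmann, and E.~Wanke.
\newblock Integer programming models and parameterized algorithms for controlling
palletizers.
\newblock arXiv:1509.07278, 2015.

\bibitem{JRST01}
T.~Johnson, N.~Robertson, P.D. Seymour, and R.~Thomas.
\newblock Directed tree-width.
\newblock {\em Journal of Combinatorial Theory, Series B}, 82:138--154, 2001.

\bibitem{KKK15}
S.~Kintali, N.~Kothari, and A.~Kumar.
\newblock Approximation algorithms for digraph width parameters.
\newblock {\em Theoretical Computer Science}, 562:365--376, 2015.

\bibitem{KKT15}
K.~Kitsunai, Y.~Kobayashi, and H.~Tamaki.
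\newblock On the pathwidth of almost semicomplete digraphs.
\newblock In {\em Proceedings of ESA}, 2015. arXiv:1507.01934.

\bibitem{Pil13}
M.~Pilipczuk.
\newblock Computing cutwidth and pathwidth of semi-complete digraphs via degree
orderings.
\newblock In {\em Proceedings of STACS}, 2013. arXiv:1210.5363.

\bibitem{RW00}
J.~Rethmann and E.~Wanke.
\newblock On approximation algorithms for the stack-up problem.
\newblock {\em Mathematical Methods of Operations Research}, 51:203--233, 2000.

\bibitem{RW01}
J.~Rethmann and E.~Wanke.
\newblock Stack-up algorithms for palletizing at delivery industry.
\newblock {\em European Journal of Operational Research}, 128(1):74--97, 2001.

\end{thebibliography}

\end{document}
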